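# Learning Categorial Grammars from Strings Requires Over-Generalization

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Categorial grammars assigning at most $k$ categories to each word can be identified in the limit from structures and from strings. From structures, this can be done without ever proposing a language strictly larger than the target. We prove that from strings it cannot. Over a suitable fixed alphabet, every algorithm that identifies the 2-valued unidirectional categorial grammars proposes a strict superset of some target, even if it may output arbitrary context-free grammars and ask membership queries. We also determine the missing computational power: an oracle makes over-generalization avoidable exactly when it computes a complete consistent extension of Peano arithmetic.*

RÉSUMÉ. *Nous montrons que, sur un alphabet convenable, tout algorithme qui identifie à partir de chaînes les grammaires catégorielles unidirectionnelles 2-valuées propose un sur-ensemble strict de l'une de ses cibles, même s'il peut produire des grammaires algébriques quelconques et poser des requêtes d'appartenance. Nous caractérisons aussi les oracles qui permettent d'éviter cette surgénéralisation.*

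KEYWORDS: *grammatical inference, Gold's model, categorial grammars, conservative learning.*

MOTS-CLÉS : *inférence grammaticale, modèle de Gold, grammaires catégorielles, apprentissage conservatif.*

## 1. Introduction

A learner who only receives correct sentences is exposed to one particular mistake. If it proposes a language that strictly contains the target, no later example will contradict it. The usual remedy, known in linguistics as the Subset Principle (Berwick, 1985), is to propose only minimal languages compatible with the data. In the model of (Gold, 1967), it leads to *conservative* learners, which keep a hypothesis until an example refutes it (Angluin, 1980).

Categorial grammars provide some of the largest classes known to be learnable in this model. For every $k$, the $k$-valued grammars are learnable from structures and from strings (Kanazawa, 1996; Kanazawa, 1998), and together these classes generate all $\varepsilon$-free context-free languages. From structures, Kanazawa's learner computes finitely many candidates and selects a minimal one by inclusion tests. From strings, it compares the candidates on strings of bounded length, so that its choice is only guaranteed to be minimal in the limit. Later work has studied the cost of finding a compatible grammar (Costa Florêncio, 2002; Costa Florêncio *et al.*, 2012) and tractable special cases (Seginer, 2002).

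Tellier (2006) represents unidirectional categorial grammars by recursive automata, and exhibits subclasses whose candidates are hardly more expensive to obtain from strings than from structures. The choice among the candidates remains an obstacle. Her conclusion asks for a canonical grammar which would make the inclusion tests unnecessary, as the minimal automaton does for regular languages. Behind this lies a more general question: can any algorithm, by any means, learn categorial grammars from strings without over-generalizing?

We show that the answer is no, already for 2-valued unidirectional grammars over a fixed alphabet. The learner may output any context-free grammars, of any size, and may even be told which strings are ungrammatical. Learnable families without a conservative learner have been known since (Angluin, 1980), and the role of the hypothesis space is surveyed in (Zeugmann *et al.*, 1995). Those families were built for the purpose. We know of no earlier result of this kind for a standard class of grammars.

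The undecidability of inclusion or equivalence is not enough to prove this. Indeed, we will see that some oracles leave both problems undecidable and yet allow conservative learning. A further difficulty is that a learner can protect itself. It can propose a grammar that is correct if some program runs forever, and that *loses* a string if the program halts. Such a grammar may be wrong, but it is never too general. Most of our work consists in building languages for which this is impossible.

Sections 2 and 3 give the definitions and state the results. Section 4 builds a family of targets, each with two competing grammars. Section 5 shows, by means of finite automata, that every correct grammar for one of these targets takes the same risk as one of the two competitors, and that an algorithm can find out which. Section 6 draws the consequences for learning.

## 2. Categorial Grammars and Context-Free Grammars

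We use the standard effective constructions on finite automata and context-free grammars (CF-grammars), as given in (Hopcroft *et al.*, 1979).

### 2.1. *Categorial Grammars*

**Definition 1 (Categorial Grammars and their Language)** *Categories are built from basic categories, among them the axiom $S$, with the operators $/$ and $\backslash$. A **categorial grammar** (CG) $G$ assigns finitely many categories to each letter of an alphabet $\Sigma$. A string belongs to $L(G)$ if some choice of categories for its letters reduces to $S$ by the schemes $A/B\;\;B\to A$ (FA) and $B\;\;B\backslash A\to A$ (BA).*

*A CG is **$k$-valued** if no letter has more than $k$ categories, and **unidirectional** if it does not use $\backslash$. We write $\mathcal G_k$ for the class of $k$-valued CGs over $\Sigma$, and $\mathcal G_{k,FA}$ for its unidirectional members.*

Every CG can be effectively translated into a CF-grammar (Bar-Hillel *et al.*, 1960). Unidirectional CGs are those which Tellier (2006) translates into a single recursive automaton.

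### 2.2. *From Context-Free Grammars to 2-Valued Grammars*

The following encoding lets us count rules instead of categories. Vishnikin and Okhotin (2025) obtain every $\varepsilon$-free context-free language as an inverse homomorphic image of a 1-valued one. We need the direct image, without any additional string.

**Property 1 (Encoding)** *For every alphabet $\Delta$ and integer $\rho$, there are an alphabet $\Sigma$ and an injective homomorphism $h:\Delta^*\to\Sigma^*$ with the following property. From any CF-grammar $G$ over $\Delta$ with at most $\rho$ rules, all of whose right-hand sides start with a terminal, one can compute a grammar of $\mathcal G_{2,FA}$ generating $h(L(G))$. The same holds with $\Sigma=\{0,1\}$ and $\mathcal G_{\rho+1,FA}$.*

**Proof 1 (Proof of Property 1)** We may assume that $L(G)\neq\emptyset$ and that $G$ has no useless symbol. Number the rules from 1, so that rules with the same left-hand side are consecutive and those of the axiom come first. Let $\Sigma=\Delta\cup\{d_1,\dots,d_\rho\}$ and $h(x)=d_1\cdots d_\rho x$.

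Take a basic category $Q_j$ for each rule $j$, with $Q_1=S$, and a basic category $I_x$ for each $x\in\Sigma$. If rules $j$ and $j+1$ have the same left-hand side, the *tag* of $d_j$ is $Q_j/Q_{j+1}$. The tag of every other letter $x$ is $I_x$. Each letter is assigned its tag.

Let rule $j$ be $X\to x\gamma$. Write down the tags of $d_{j+1},\dots,d_\rho,x$. Then, for each symbol of $\gamma$ in turn, write:

- the tags of the letters of $h(y)$, if the symbol is a terminal $y$;
- the tags of $d_1,\dots,d_{i-1}$ followed by $Q_i$, if it is a nonterminal whose first rule is $i$.

If the resulting sequence is $A_1,\dots,A_m$, assign to $d_j$ the second category $(\cdots(Q_j/A_m)/\cdots)/A_1$.

In a unidirectional CG, a string has category $C$ exactly when it consists of a letter of category $(\cdots(C/B_n)/\cdots)/B_1$, with $n\ge0$, followed by strings of categories $B_1,\dots,B_n$. Now $A_m$ is either some $I_x$, or some $Q_i$ where $i$ is the first rule of a nonterminal. So $Q_j/A_m$ is not a tag, and a tag is the category of its own letter only. By induction on length, a string $v$ has category $Q_j$ if and only if $d_1\cdots d_{j-1}v=h(v')$, where $v'$ is derived from the left-hand side of rule $j$ starting with a rule of number at least $j$. The case $j=1$ is the claim.

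For $\Sigma=\{0,1\}$, let $h$ be a code of fixed length and take the nonterminals as basic categories. Give $0$ and $1$ the tags $I_0$ and $I_1$. For each rule, give the first letter of the encoded right-hand side one category, which takes the remaining symbols as arguments. □

### 2.3. *Semilinear Sets*

A *linear set* has the form $\beta+\mathbb N\pi_1+\dots+\mathbb N\pi_c\subseteq\mathbb N^d$, with *base* $\beta$ and *periods* $\pi_i$ in $\mathbb N^d$. It is *$N$-bounded* if all their entries are at most $N$. In each dimension there are finitely many $N$-bounded linear sets.

Finite unions of linear sets are called *semilinear*. They are, effectively, the sets definable in Presburger arithmetic, which is decidable (Ginsburg *et al.*, 1966). In dimension one they are the ultimately periodic sets. By Parikh's theorem (Parikh, 1966), for nonterminals $X,X'$ and letters $\sigma,\sigma'$ of a CF-grammar, the sets
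$$\{c\mid X\Rightarrow^*\sigma^c\}\qquad\text{and}\qquad\{(c,c')\mid X\Rightarrow^*\sigma^cX'\sigma'^{\,c'}\}$$
are effectively semilinear.

## 3. Inference without Over-Generalization

### 3.1. *Gold's Model*

**Definition 2 (Learners)** *A **learner** maps finite sequences of strings to CF-grammars, and may be undefined on some sequences. It **identifies** a language $L$ if, on every enumeration of $L$, its outputs are eventually equal to one grammar generating $L$. It identifies a class of grammars if it identifies the language of each member.*

*A learner **over-generalizes** on an enumeration of $L$ if one of its outputs $H$ satisfies $L\subsetneq L(H)$. It is **conservative** if it only abandons a hypothesis that fails to generate one of the examples received.*

A conservative learner never over-generalizes on a language it identifies, since it could not recover. We put no restriction on the CF-grammars that are output. So the definition covers learners producing CGs of any value, recursive automata, or Lambek grammars (Pentus, 1993).

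**Theorem 1 (Elasticity and Candidates (Kanazawa, 1998))** *Let $\mathcal G$ be $\mathcal G_k$ or $\mathcal G_{k,FA}$.*

1) *$\mathcal G$ has finite elasticity: there are no infinite sequences of strings $x_0,x_1,\dots$ and of grammars $G_1,G_2,\ldots\in\mathcal G$ such that, for all $n\ge1$, $\{x_0,\dots,x_{n-1}\}\subseteq L(G_n)$ and $x_n\notin L(G_n)$.*

2) *From a finite set of strings $D$, one can compute a finite set $\mathcal C(D)\subseteq\mathcal G$ of grammars whose languages contain $D$, such that every language of $\mathcal G$ containing $D$ includes one of these languages.*

The set $\mathcal C(D)$ is obtained by trying all structures on the strings of $D$ and applying the unification algorithm of (Buszkowski *et al.*, 1990). For $\mathcal G_{k,FA}$, only structures with FA nodes are tried.

### 3.2. *Main Results*

**Theorem 2 (Over-Generalization is Unavoidable)** *There are an alphabet $\Sigma_0$ and an integer $k_0$ for which the following holds. Let $\mathcal G$ be $\mathcal G_k$ or $\mathcal G_{k,FA}$, either over $\Sigma_0$ with $k\ge2$, or over $\{0,1\}$ with $k\ge k_0$.*

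*Every computable learner that identifies $\mathcal G$ over-generalizes on the length-lexicographic enumeration of some language of $\mathcal G$. This remains true if the learner may ask membership queries. Moreover, given any total computable $F$ with $F(n)\ge n$, the target can be chosen so that one over-general hypothesis is kept from some step $n$ to step $F(n)$.*

In particular, these classes have no computable conservative learner from strings.

Let $\psi_0,\psi_1,\dots$ be a standard enumeration of the partial computable functions. Call a total function $\delta:\mathbb N\to\{0,1\}$ *anti-diagonal* if $\delta(e)\neq\psi_e(e)$ whenever $\psi_e(e)$ is defined. The oracles that compute such a function are those that compute a complete consistent extension of Peano arithmetic. They are said to have *PA degree*. Some of them do not compute the halting problem (Jockusch *et al.*, 1972).

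**Theorem 3 (The Exact Power Needed)** *Let $\mathcal G$ be as in Theorem 2. For every oracle $O$, the following are equivalent:*

1) *some $O$-computable learner identifies $\mathcal G$ and never over-generalizes on a language of $\mathcal G$;*
2) *some $O$-computable conservative learner, with hypotheses in $\mathcal G$, identifies $\mathcal G$;*
3) *$O$ has PA degree.*

## 4. Languages with Two Competing Grammars

For each integer $e$, we build a language $L_e$ and two grammars, numbered $\kappa=0,1$. Grammar $\kappa$ generates $L_e$, unless $\psi_e(e)=\kappa$, in which case it generates more.

### 4.1. *Computing with Affine Maps*

**Property 2 (Post's Problem on Integers)** *There is a finite set $T$ of **tiles**, with two maps $f_t,g_t$ of the form $z\mapsto\alpha z+\beta$ (integers $\alpha\ge2$, $\beta\ge1$) for each $t\in T$, and there are positive integers $m_{e,\kappa},n_{e,\kappa}$ computable from $e$ and $\kappa\in\{0,1\}$, such that*
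$$\psi_e(e)=\kappa\iff f_u(m_{e,\kappa})=g_u(n_{e,\kappa})\text{ for some }u\in T^*.$$
*Here $f_u$ and $g_u$ apply the maps of the tiles of $u$ from left to right. Such a word $u$ is called a **$\kappa$-solution**.*

**Proof 2 (Proof of Property 2)** Take a Turing machine that accepts the pair $(e,\kappa)$ exactly when $\psi_e(e)=\kappa$. Apply the classical reduction to the modified Post correspondence problem (Hopcroft *et al.*, 1979, section 8.5). It yields pairs of nonempty words, of which only the first depends on the input. The input is accepted if and only if the first pair can be completed into two equal words by appending other pairs. Let $T$ be the set of these other pairs.

Read words as integers in a large base $B$, using nonzero digits only. This reading is injective, and appending a word $v$ of value $\beta$ is the map $z\mapsto B^{|v|}z+\beta$. □

### 4.2. *Strings, Equations and Modes*

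From now on $e$ is given. The alphabet $\Delta$ of the strings below does not depend on it.

**Definition 3 (Frames, Runs and Levels)** *A **frame** is a word $w=t_1\cdots t_s=\Diamond_0u_0\Diamond_1u_1$, where $u_0,u_1\in T^*$ and $\Diamond_0,\Diamond_1$ are new letters. A string with frame $w$ has the form $ry$, with a **head***
$$r=c_1^{r_1}c_2^{r_2}c_3^{r_3}c_4^{r_4}$$
*and a **body***
$$y=t_1a^{p_1}b^{q_1}\cdots t_sa^{p_s}b^{q_s}\;\#\;b^{q'_s}a^{p'_s}\bar t_s\cdots b^{q'_1}a^{p'_1}\bar t_1 .$$
*Here $\bar t$ is a new copy of the letter $t$. The set of all these strings, for all frames, is $\mathcal U$.*

*The displayed powers, possibly empty, are the **runs**, and we name them by their exponents. The letters $t_i$, $\bar t_i$ and $\#$ are the **markers**. The runs of the head have **level** $0$. The runs and markers of the body with index $i$ have level $i$, and $\#$ has level $s$.*

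Once the frame is fixed, a string is the same thing as a vector of $\mathbb N^{4s+4}$.

The levels occupied by $\Diamond_\kappa u_\kappa$ form *part $\kappa$*. Each part has a left *list*, made of its unprimed runs, and a right list, made of its primed runs. So a body has four lists. If part $\kappa$ has levels $i_0,\dots,i_1$, its left list may satisfy:

- the *initial equation* $p_{i_0}=m_{e,\kappa}$;
- the *step equation* $p_i=f_{t_i}(q_{i-1})$ at level $i$, for $i_0<i\le i_1$;
- the *copy equation* $q_i=p_i$ at level $i$, for $i_0\le i\le i_1$.

The run $q_{i_1}$ is the *result* of the list. The same notions apply to the right list, with $n_{e,\kappa}$ and the maps $g_t$. For each frame $w$, exactly one body satisfies all the equations. We call it $y_w$. Its two results in part $\kappa$ are equal if and only if $u_\kappa$ is a $\kappa$-solution.

**Definition 4 (Modes)** *A **mode** is one of the following sets of bodies. Each requires the four initial equations, and in addition:*

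- *$M_{\rm copy}$ requires all copy equations;*
- *$M_{\rm step}$ requires all step equations;*
- *$M_{\lambda,j}$, for a list $\lambda$ and a level $j$ of $\lambda$ other than its first, requires the step equations of $\lambda$ at levels $i<j$, the copy equations of $\lambda$ at levels $i>j$, and all copy equations of the three other lists.*

*Let $E$ be the set of bodies that belong to some $M_{\lambda,j}$ and violate the step equation of $\lambda$ at level $j$. Let $K_\kappa$ be the set of bodies of $M_{\rm step}$ whose two results in part $\kappa$ are different.*

By considering the first failing step equation of a list, we see that
$$M_{\rm copy}\setminus E=M_{\rm copy}\cap M_{\rm step}=\{y_w\mid w\text{ a frame}\},\qquad E\cap M_{\rm step}=\emptyset.\tag{1}$$

**Example 1** *Suppose the initial value is $1$ and $f_t(z)=2z+1$. A correct list can be cut in two ways:*
$$[\Diamond_0\,a\,b]\,[t\,a^3b^3]\,[t\,a^7b^7]\qquad\text{or}\qquad[\Diamond_0\,a]\,[b\,t\,a^3]\,[b^3\,t\,a^7]\;b^7 .$$
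*A grammar following the first cut checks the copies. A grammar following the second checks the steps, and can also compare the result $b^7$ with another run. The mode $M_{\lambda,j}$ passes from the second cut to the first at level $j$.*

Checking alternate halves of a computation with two grammars is an idea of (Hartmanis, 1967). Recognizing incorrect computations by their first error is also classical, see (Friedman, 1976). What is specific here is that the body stays constrained after the error. In every mode, at most four runs escape the equations.

### 4.3. *The Target Languages*

We define the following sets of heads:
$$Z=\{r\mid r_1+r_3=r_2+r_4\},$$
$$C_0=\{r\mid r_1=r_2,\ r_3=r_4\},\qquad C_1=\{r\mid r_2=r_3,\ r_1=r_4\},$$
$$P=C_0\cap C_1,\qquad R_\kappa=Z\setminus C_{1-\kappa}.$$
Note that $R_0\cup R_1=Z\setminus P$. The set $P=\{c_1^nc_2^nc_3^nc_4^n\mid n\ge0\}$ is not context-free, and $C_0,C_1$ are two context-free generalizations of it.

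**Definition 5 (Targets)** *Let*
$$L_e=P\,M_{\rm copy}\;\cup\;(Z\setminus P)\,E\;\cup\;R_0K_0\;\cup\;R_1K_1 .$$
*Let $L_e^\kappa$ be defined in the same way, with $C_\kappa M_{\rm copy}$ as the first term.*

Membership in $L_e$ is decidable, uniformly in $e$.

**Theorem 4 (The Two Competitors)**

1) *$L_e^\kappa\setminus L_e$ is the set of strings $ry_w$ such that $r\in C_\kappa\setminus P$ and $u_\kappa$ is a $\kappa$-solution. Hence $L_e^\kappa=L_e$ unless $\psi_e(e)=\kappa$.*

2) *There is a constant $\rho$ such that, from $e$ and $\kappa$, one can compute a CF-grammar for $L_e^\kappa$ with at most $\rho$ rules, all of whose right-hand sides start with a terminal.*

**Proof 3 (Proof of Theorem 4)** 1) Let $r\in C_\kappa\setminus P$ and $y\in M_{\rm copy}$. Then $r\in R_\kappa$ and $r\notin R_{1-\kappa}$. So $ry\notin L_e$ if and only if $y\notin E\cup K_\kappa$. By (1), this means that $y=y_w$ with equal results in part $\kappa$.

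2) The sets $C_\kappa$ are context-free. The heads of $Z$ are the strings
$$c_1^{x}\,(c_1^{z}c_2^{z})\,(c_2^{x'}c_3^{x'})\,(c_3^{z'}c_4^{z'})\,c_4^{x}.$$
We obtain $R_1$ by requiring exactly one of $x,x'$ to be zero, and $R_0$ by requiring exactly one of $z,z'$ to be zero. So both are context-free.

Cut each left list into pieces, one for each level, as in Example 1. Write $m$ for its initial value.

- In $M_{\rm copy}$, the pieces are $\Diamond_\kappa a^mb^m$ and $ta^pb^p$.
- In $M_{\rm step}$, they are $\Diamond_\kappa a^m$ and $b^qta^{f_t(q)}$, followed by the result.
- In $E$, the list $\lambda$ has pieces of the second kind, then one piece $b^qta^pb^{q''}$ with $p\ne f_t(q)$, then pieces of the first kind. The other lists have pieces of the first kind.

Right lists are cut symmetrically. Each kind of piece forms a context-free language. A grammar can produce the levels from the outside in, choosing the same tile on both sides and remembering in its nonterminal which kind of piece each side needs. The two results of a part immediately surround what remains to be produced, so they can be generated with or without the constraint of being different. Thus $M_{\rm copy}$, $E$, $K_0$ and $K_1$ are context-free.

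The integer $e$ only appears through the eight nonempty strings $a^m$ and $b^m$, where $m$ is one of the four initial values. Treat these strings as eight new letters, put the two resulting fixed grammars in Greibach normal form, and substitute the strings back. □

At least one value of $\kappa$ differs from $\psi_e(e)$. So Property 1 gives $\Sigma_0$, $k_0$ and, in each of the two settings of Theorem 2, a fixed injective homomorphism $h$ such that **every $h(L_e)$ is a language of $\mathcal G$**.

## 5. Context-Free Grammars and Automata on Linear Sets

We now design a test which every correct grammar for $L_e$ passes. Any grammar passing it generates all of $L_e$, and takes the risk of one of the two competitors.

### 5.1. *From Grammars to Regular Sets of Schemes*

Periods with at most two nonzero entries are familiar from bounded context-free languages (Ginsburg *et al.*, 1966). Our strings have an unbounded number of runs, so we let a finite automaton read the linear sets.

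**Definition 6 (Schemes)** *An **$N$-scheme** consists of a frame $w$ and of the base and periods of an $N$-bounded linear set of strings with frame $w$. Each period must be nonzero on one or two runs only, whose levels differ by at most $N$. We identify a scheme with its set of strings.*

*A scheme is coded by a word of length $s+1$ over a finite alphabet. Position $i$ gives $t_i$ (for $i\ge1$), the entries of the base at level $i$, and the periods whose lowest level is $i$, with levels written relative to $i$.*

**Theorem 5 (From Grammars to Schemes)** *From a CF-grammar $H$ and an integer $n$, one can compute $N$ and a finite automaton accepting a set $\mathcal S(H,n)$ of $N$-schemes, all included in $L(H)$. If $L(H)\subseteq\mathcal U$, then for some $n$ their union is $L(H)$.*

**Proof 4 (Proof of Theorem 5)** Discard the empty string and put $H$ in Chomsky normal form without useless symbols. Fix a decomposition of each of the semilinear sets used below into linear *components*. The *fields* of a frame are its runs and markers, ordered from left to right. A *span* is a pair of fields $(x,x')$ with $x\le x'$.

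An *outline* on a frame is a finite binary tree. Each node carries a nonterminal $X$ and a span $(x,x')$ whose two levels differ by at most $n$. We require the following.

- The root carries the axiom, and no marker lies outside its span.
- At a leaf, $x=x'$. If $x$ is a marker, then $X\to x$ is a rule. If $x$ is a run of the letter $\sigma$, the leaf carries a component of $\{c\mid X\Rightarrow^*\sigma^c\}$.
- At an internal node, $x<x'$. The children carry nonterminals $X_1,X_2$ and spans $(x,x_1)$, $(x_2,x')$, both different from $(x,x')$. Either $x_1=x_2$ is a run, or $x_1<x_2$ with no marker strictly between them. The node carries a rule $X'\to X_1X_2$ and a component of $\{(c,c')\mid X\Rightarrow^*\sigma^cX'\sigma'^{\,c'}\}$. Here $\sigma,\sigma'$ are the letters of $x,x'$, and the exponent of a marker is restricted to $0$.

Place each component on the runs at the ends of its span, and add them all. The sum is a linear set. Choosing an element in each component yields a derivation in $H$ which produces the fields in order, each marker exactly once. So this linear set is included in $L(H)$. We let $\mathcal S(H,n)$ consist of these linear sets.

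*Regularity.* Spans shrink strictly along a branch, and the spans of incomparable nodes share at most one field. So internal nodes have pairwise distinct spans, and each field is an end of only $O(n)$ nodes. The linear set is therefore an $N$-scheme, for some $N$ computable from $H$ and $n$.

Code an outline by listing at position $i$ the internal nodes whose first field has level $i$, together with the data of their children, using relative levels. The alphabet is finite. A word is such a code when the conditions above hold, every internal child is listed, exactly one listed node is the root, and every other listed node has exactly one parent. Cycles are excluded since spans shrink. A node and its internal children are listed at distance at most $2n$, so a finite automaton can check all this. It can also check that a second word is the code of the associated scheme. By projection, $\mathcal S(H,n)$ is effectively regular.

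*Covering.* Suppose $L(H)\subseteq\mathcal U$. Define the weight of a word as its number of letters from $T\cup\{\Diamond_0,\Diamond_1\}$ minus its number of barred letters. All strings of $L(H)$ have weight $0$, so all words derived from a given nonterminal have the same weight. In a derivation tree, give each node the span formed by the fields of its first and last letters. The difference between their levels is the weight of the yield, up to $\pm1$. It is thus bounded by some $n$ depending only on $H$.

The nodes with a given span $(x,x')$, $x<x'$, form a path. The subtrees hanging from this path, above its last node, lie within $x$ or within $x'$. Contract each such path, with these subtrees, into one node. Contract each remaining maximal subtree lying within one field into a leaf. With suitable components, we obtain an outline whose scheme contains the derived string. □

### 5.2. *Schemes and Modes*

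A scheme *respects* a mode $M$ if it is included in $ZM$. For a fixed frame, $ZM$ is defined by affine equations: those of $M$ and that of $Z$. So a scheme respects $M$ exactly when its base satisfies these equations and its periods satisfy the corresponding homogeneous equations. A finite automaton can check this on the code of the scheme, with $\lambda$ and $j$ marked in the case of $M_{\lambda,j}$.

The equations divide the runs into *blocks*. Runs occurring in a common equation belong to the same block, and the runs occurring in no equation form one *free block*. Thus the head is a block, and every other non-free block is a pair $(p_i,q_i)$, a pair $(q_{i-1},p_i)$ or a single run $p_{i_0}$, possibly primed. The free block is empty for $M_{\rm copy}$. It consists of the four results for $M_{\rm step}$, and of the runs $q_{j-1},p_j,q_j$ of $\lambda$ for $M_{\lambda,j}$.

**Property 3 (Decomposition of Schemes)**

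1) *Every scheme included in $L_e$ respects some mode.*
2) *An $N$-scheme respecting a mode is a Cartesian product of $N$-bounded linear sets, one for each block of this mode.*

**Proof 5 (Proof of Property 3)** 1) Write the strings of the scheme as $\beta+\sum_i\nu_i\pi_i$ with $\nu\in\mathbb N^c$. Each lies in $ZM$ for one of the finitely many modes $M$ of the frame. If no mode were respected, each mode would provide a nonzero affine polynomial in $\nu$ vanishing whenever the string lies in $ZM$. Their product would be a nonzero polynomial vanishing on all of $\mathbb N^c$, which is impossible.

2) On a non-free block, no solution of the homogeneous equations has exactly one nonzero entry. A period has at most two nonzero entries. So if it is nonzero on a non-free block, it is zero elsewhere. Every period therefore lies within a single block. □

### 5.3. *A Decidable Test*

**Definition 7 (The Test)** *Let $\mathcal S$ be a regular set of $N$-schemes, $\ell\in\mathbb N$ and $\kappa\in\{0,1\}$. A string is **covered in** a mode $M$ if it belongs to a scheme of $\mathcal S$ that respects $M$. We say that $(\mathcal S,\ell,\kappa)$ **passes the test** for $e$ if the following hold.*

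- *(A) Every string of $P\,M_{\rm copy}$ is covered in $M_{\rm copy}$.*
- *(B) Every string of $(Z\setminus P)E$ is covered in $M_{\rm copy}$ or in some $M_{\lambda,j}$.*
- *(C) Every string of $R_0K_0\cup R_1K_1$ is covered in $M_{\rm step}$ if its frame is longer than $\ell$, and belongs to a scheme of $\mathcal S$ otherwise.*
- *(D) For every $u_\kappa\in T^*$, there are $u_{1-\kappa}\in T^*$ and $r\in C_\kappa\setminus P$ such that $ry_w$ is covered in $M_{\rm copy}$, where $w=\Diamond_0u_0\Diamond_1u_1$.*

Only (C) compares the results of two lists, and it does not mention the copy equations. This is why the test does not have to solve Post's problem.

**Theorem 6 (Decidability of the Test)** *Given $e$, $N$, an automaton for $\mathcal S$, $\ell$ and $\kappa$, one can decide whether the test is passed.*

**Proof 6 (Proof of Theorem 6)** The *type* of a tuple of at most four integers records, for each of its sub-tuples, the $N$-bounded linear sets containing it. For a head, it also records membership in $C_0$ and $C_1$. There are finitely many types, each defined by a Presburger formula.

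*Traces.* In a list with levels $i_0,\dots,i_1$, let $j^-$ be the last level whose copy equation fails, or $-\infty$ if there is none. Let $j^+$ be the first level whose step equation fails, or $+\infty$ if there is none. Call a string of $\mathcal U$ *tame* if its head is in $Z$, the initial equations hold, and $j^-\le j^+$ in each list. All strings mentioned in (A), (B) and (D) are tame.

The *tuple of level $i$* of a list consists of:

- the run $p_i$;
- the run $q_{i-1}$, if $i_0<i\le j^+$;
- the run $q_i$, if $i\ge j^-$.

The *trace* of a tame string is a word of length $s+1$. It gives the frame, the type of the head, the positions of $j^-$ and $j^+$ in each list, and at position $i$ the types of the two tuples of level $i$.

*The set of traces is effectively regular.* Given the frame, the head and the four lists are independent, and we can decide which types of heads occur in $Z$. So consider one list of a candidate trace, say a left list, with marks $j^-\le j^+$. We must find values having the recorded types and satisfying the initial equation, the step equations below $j^+$ and the copy equations above $j^-$. They must also violate the step equation at $j^+$ and the copy equation at $j^-$, when these levels exist.

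Each of these conditions involves the tuple of a single level. The only variables shared by two tuples are the $q_i$ with $\max(j^-,i_0)\le i<\min(j^+,i_1)$. A tuple containing two shared variables has $j^-<i<j^+$, so it must satisfy $p_i=q_i=f_{t_i}(q_{i-1})$.

Quantify the unshared variables existentially, level by level. A level without shared variables leaves a sentence, which we decide. What remains is that the shared variables follow the recurrence $q_i=f_{t_i}(q_{i-1})$, and that each belongs to some ultimately periodic sets. These sets are determined by the letters of the candidate trace, so they come from a finite computable family.

Choose a threshold and a period common to this family. Say that two integers are equivalent if they are equal, or if both exceed the threshold and are congruent modulo the period. This equivalence has finitely many classes, is preserved by every $f_t$, and saturates the sets of the family. A finite automaton can therefore guess the class of the first shared variable, compute the following classes, and check the conditions. Any integer of the guessed class then gives a solution. This proves regularity.

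*Conditions (A), (B) and (D).* The body of a tame string is in $M_{\rm copy}$ if and only if $j^-=-\infty$ in all lists. It is in $M_{\lambda,j}$ if and only if $j^-\le j\le j^+$ in $\lambda$ and $j^-=-\infty$ in the other lists. Membership in $E$, and being equal to $y_w$, can be read from the marks in the same way.

Suppose the body lies in $M_{\rm copy}$ or in $M_{\lambda,j}$. Then each block of this mode, other than the head, is a sub-tuple of the tuple of one level. By Property 3, the trace determines whether the string belongs to a given scheme respecting the mode. A finite automaton can check this by reading in parallel the trace, the code of the scheme and the marked mode. By projection, being covered in $M_{\rm copy}$ and being covered in some $M_{\lambda,j}$ are regular properties of traces.

Conditions (A) and (B) are thus inclusions between regular languages. For (D), take the traces of the strings $ry_w$ with $r\in C_\kappa\setminus P$ that are covered in $M_{\rm copy}$. Keep only the tiles of $u_\kappa$, and test whether the resulting regular language is $T^*$.

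*Condition (C).* There are finitely many frames of length at most $\ell$, each with finitely many schemes. For them, (C) is an inclusion between semilinear sets.

For longer frames, describe a string of $ZM_{\rm step}$ by its frame and the types of the blocks of $M_{\rm step}$. Write the type of the free block at position $0$, together with the equalities that hold between the results. The blocks are disjoint and each equation lies within one block. So a description is realized as soon as each block can be realized separately, and the descriptions form an effectively regular set. By Property 3, being covered in $M_{\rm step}$ is a regular property of descriptions. So is membership in $R_0K_0\cup R_1K_1$. We again have an inclusion between regular languages. □

### 5.4. *What the Test Proves*

**Theorem 7 (Soundness and Completeness of the Test)** *Let $H$ be any CF-grammar over $\Delta$.*

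1) *If $(\mathcal S(H,n),\ell,\kappa)$ passes the test for $e$, then $L_e\subseteq L(H)$. If moreover $\psi_e(e)=\kappa$, this inclusion is strict.*
2) *If $L(H)=L_e$, then $(\mathcal S(H,n),\ell,\kappa)$ passes the test for $e$, for some $n$, $\ell$ and $\kappa$.*

**Proof 7 (Proof of Theorem 7)** 1) All the schemes are included in $L(H)$, so (A), (B) and (C) give $L_e\subseteq L(H)$. If $\psi_e(e)=\kappa$, apply (D) to a $\kappa$-solution $u_\kappa$. We obtain a string $ry_w\in L(H)$, which is outside $L_e$ by Theorem 4.

2) By Theorem 5, choose $n$ such that the schemes of $\mathcal S=\mathcal S(H,n)$ have union $L_e$. By Property 3, each respects a mode and is a product over its blocks.

*(A)* Take a scheme containing a string with head $r\in P$. It is the product of a subset of $Z$ and a set $Y$ of bodies. Since $rY\subseteq L_e$, we have $Y\subseteq M_{\rm copy}$. So the scheme respects $M_{\rm copy}$.

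*(B)* By (1), a scheme containing a string with body in $E$ cannot respect $M_{\rm step}$. So it respects one of the other modes.

*(C)* Let $f$ be one of the maps $f_t,g_t$ and let $\Lambda\subseteq\mathbb N^2$ be an $N$-bounded linear set. The set $\{q\mid(q,f(q))\in\Lambda\}$ is ultimately periodic. There are finitely many such sets, so we can choose $\theta$ and $\Pi\ge1$ such that none of them separates $q$ from $q+\Pi$ when $q\ge\theta$. Let $\ell=2\theta+2$.

Let $ry\in R_\iota K_\iota$, where $\iota\in\{0,1\}$, have a frame longer than $\ell$. One of its parts has levels $i_0,\dots,i_1$ with $i_1-i_0>\theta$. We modify each of the two lists of this part as follows. If the list violates a copy equation, we leave it unchanged. Otherwise it satisfies all its equations, so its values increase strictly and $q_{i_1-1}\ge\theta$. We then add $\Pi$ to $q_{i_1-1}$, and change $p_{i_1}$ so that the step equation at level $i_1$ still holds. The copy equation at level $i_1-1$ now fails.

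The new body $y'$ satisfies the initial and step equations and has the same results as $y$. So $ry'\in L_e$, and $ry'$ belongs to a scheme of $\mathcal S$. Two lists of $y'$ violate a copy equation, so this scheme can only respect $M_{\rm step}$. It is a product over the blocks of $M_{\rm step}$, and by the choice of $\theta$ and $\Pi$ none of its factors distinguishes $y'$ from $y$. Hence it contains $ry$.

*(D)* Suppose that (D) fails for $\kappa=0$ because of a word $u_0$, and for $\kappa=1$ because of a word $u_1$. Let $w=\Diamond_0u_0\Diamond_1u_1$. By (A), the infinitely many strings of $Py_w$ are covered in $M_{\rm copy}$. There are finitely many schemes with frame $w$, so one scheme respecting $M_{\rm copy}$ contains two of these strings. It therefore has a nonzero period within the head.

This period satisfies $r_1+r_3=r_2+r_4$ and has at most two nonzero entries. So it is a positive multiple of one of
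$$(1,1,0,0),\quad(0,0,1,1),\quad(0,1,1,0),\quad(1,0,0,1).$$
Adding it to a head of $P$ gives a head $r\in C_0\setminus P$ in the first two cases, and $r\in C_1\setminus P$ in the last two. Hence the scheme contains $ry_w$ for such an $r$. This contradicts the choice of $u_0$ or that of $u_1$. □

## 6. Learning Categorial Grammars from Strings

### 6.1. *Every Computable Learner Over-Generalizes*

**Proof 8 (Proof of Theorem 2)** Let $\phi$ identify $\mathcal G$, and let $h$ be the homomorphism fixed at the end of Section 4. We define a function $\delta$ by the following procedure. On input $e$:

1) Simulate $\phi$ on all prefixes of the length-lexicographic enumeration of $h(L_e)$. Membership queries can be answered, since $h(L_e)$ is decidable uniformly in $e$.

2) Whenever the same grammar $G$ is found to be output at all steps from some $i$ to $F(i)$, compute a CF-grammar $H$ for $h^{-1}(L(G))$.

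3) In parallel, for all these grammars $H$ and all $n,\ell,\kappa$, decide whether $(\mathcal S(H,n),\ell,\kappa)$ passes the test for $e$. Return the value $\kappa$ of the first success.

The language $h(L_e)$ is a language of $\mathcal G$, so $\phi$ converges to a grammar for it. The corresponding $H$ generates $L_e$. By Theorems 6 and 7, the procedure halts. Thus $\delta$ is a total computable function with values in $\{0,1\}$.

Let $e$ be an index of $\delta$, so that $\psi_e(e)=\delta(e)$. Let $G$ and $H$ be the grammars that made the procedure halt on this input. By Theorem 7, $L_e\subsetneq L(H)$. Since $h$ is injective, $h(L_e)\subsetneq L(G)$. □

The proof only uses the fact that $\phi$ identifies the languages $h(L_e)$. It therefore also applies to CF-grammars with a bounded number of rules, which are learnable by (Shinohara, 1991).

**Corollary 1** *Over two letters, and for every large enough $\rho$, every computable learner that identifies the $\varepsilon$-free CF-grammars with at most $\rho$ rules over-generalizes on one of their languages.*

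### 6.2. *When Over-Generalization Can Be Avoided*

**Proof 9 (Proof of Theorem 3)** We have already noted that 2) implies 1).

Assume 1), and build $\delta$ as in Proof 8, with $F(i)=i$. It is total and $O$-computable. If $\delta(e)=\psi_e(e)$ for some $e$, the learner over-generalizes on $h(L_e)$. So $\delta$ is anti-diagonal, and 3) holds.

Assume 3), and let $\delta$ be anti-diagonal and $O$-computable. Write $L\prec L'$ if the first string on which $L$ and $L'$ differ, in length-lexicographic order, belongs to $L'$. This is a total order on languages which extends strict inclusion.

Given two grammars $G_0,G_1$, compute an index $e$ of the program that searches for the first string on which they differ, and returns the subscript of the grammar generating it. Then $L(G_{\delta(e)})\preceq L(G_{1-\delta(e)})$, whether or not the search ends. By repeated comparisons, we can select in $\mathcal C(D)$ a grammar whose language is least for $\preceq$. By Theorem 1, this language is minimal for inclusion among the languages of $\mathcal G$ containing $D$.

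The learner makes this selection on the first example, and again whenever its hypothesis fails to generate a new example. It is conservative. Infinitely many changes would contradict finite elasticity. Its last hypothesis generates all of the target, and is minimal among the languages of $\mathcal G$ containing some subset of the target. So it generates exactly the target. □

By Theorem 4, $L_e^0\ne L_e^1$ if and only if $\psi_e(e)\in\{0,1\}$. So equivalence in $\mathcal G$ is as hard as the halting problem, and no canonical representative can be computed from a grammar of $\mathcal G$. Since some PA degrees do not compute the halting problem, avoiding over-generalization is strictly easier than deciding equivalence or computing canonical grammars. Theorem 2 shows that even this easier task is out of reach.

The next property collects easy consequences of known results. They show that several hypotheses of Theorem 2 cannot be weakened.

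**Property 4 (Limits of Theorem 2)** *A computable conservative learner from strings exists:*

1) *for $\mathcal G_{1,FA}$, over any alphabet;*
2) *for every $\mathcal G_k$ over one letter;*
3) *for every $\mathcal G_k$ over any alphabet, if hypotheses may be finite intersections of CG languages.*

**Proof 10 (Proof of Property 4)** When equivalence is decidable, the order $\preceq$ is computable and the learner of Proof 9 needs no oracle. Over one letter, equivalence is decidable by Parikh's theorem. In a grammar of $\mathcal G_{1,FA}$, a letter $x$ of category $(\cdots(A_0/A_1)/\cdots)/A_m$, with $A_0$ basic, gives the rules
$$(\cdots(A_0/A_1)/\cdots)/A_i\;\to\;x\,A_m\cdots A_{i+1}\qquad(0\le i\le m).$$
Their left-hand sides are distinct. So we obtain a simple deterministic grammar, and equivalence of such grammars is decidable (Korenjak *et al.*, 1966).

For 3), use the classical closure strategy. On the first example, and whenever the hypothesis is refuted, propose the intersection of the languages of $\mathcal C(D)$. By Theorem 1, it is included in the target. Each refuting example lies outside some language of $\mathcal G_k$ containing the previous refuting examples. By finite elasticity there is a last hypothesis, and it equals the target. □

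## 7. Conclusion

For $k$-valued categorial grammars, the difference between structures and strings goes beyond running time. From structures, an algorithm can follow the Subset Principle. From strings, every algorithm with context-free hypotheses must sometimes propose a language that is too large, and later give it up although no positive example contradicts it. Negative examples do not prevent this. The inclusion tests discussed by Tellier therefore have no computable substitute for these classes, and the power needed to replace them is exactly that of the PA degrees.

Some questions are not settled here. We have not tried to minimize $\Sigma_0$ or $k_0$, which depend on a universal machine. For unidirectional grammars the threshold $k=2$ is exact, but our construction does not cover 1-valued grammars using both operators. Nor does it cover Tellier's subclasses defined from flat structures. Finally, Property 4 suggests looking for efficient learners whose hypotheses are intersections of grammars, since the obstacle disappears there.
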